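\documentclass[twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\title{On the price of not knowing the noise level in the stable recovery of sparse representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Ab}{{\bf A}}
\newcommand{\Fb}{{\bf F}}
\newcommand{\Hb}{{\bf H}}
\newcommand{\Ib}{{\bf I}}
\newcommand{\eb}{{\bf e}}
\newcommand{\gb}{{\bf g}}
\newcommand{\hb}{{\bf h}}
\newcommand{\nb}{{\bf n}}
\newcommand{\pb}{{\bf p}}
\newcommand{\sbb}{{\bf s}}
\newcommand{\ub}{{\bf u}}
\newcommand{\vb}{{\bf v}}
\newcommand{\wb}{{\bf w}}
\newcommand{\xb}{{\bf x}}
\newcommand{\zb}{{\bf z}}
\newcommand{\spark}{\mbox{\sl spark}}
\newcommand{\sm}[1]{\sigma_{\rm min}^{(#1)}}
\newcommand{\nz}[1]{\|#1\|_0}
\newcommand{\nt}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
Let $\xb=\Ab\sbb+\nb$ be a noisy measurement of a $k$-sparse vector $\sbb$, and let $\sm{j}$ be the smallest singular value of any $j$ columns of the dictionary $\Ab$. Babaie-Zadeh and Jutten showed that the sparsest approximate decomposition of $\xb$ has an error of at most $(\delta+\eps)/\sm{2k}$, so that sparser vectors are `more stable'. That decomposition must be given a bound $\delta$ on the noise level $\eps$. We ask how much of the conclusion survives when no such bound is available.

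We determine exactly which error guarantees a single decoder can give for all sparsities $k\le K<\frac12\spark(\Ab)$. If the noise level is unknown, the best noise amplification is $1/\sm{k+K}$, and one decoder is optimal for every individual signal at once. If it is known, amplifications $C_1,\dots,C_K$ are achievable if and only if $C_j+C_k\ge 2/\sm{j+k}$ for all $j,k$. For arbitrary guarantees, a similar condition is necessary, and it is sufficient up to a factor $\sqrt2$ which cannot be improved. We also characterize the sequences $\sm{j}$ that dictionaries can have. In summary, {\em ignoring either the sparsity or the noise level costs a factor less than two, while ignoring both can cost an arbitrarily large factor}.
\end{abstract}

\begin{IEEEkeywords}
Sparse recovery, overcomplete dictionaries, unknown noise level, optimal recovery, Lipschitz extension.
\end{IEEEkeywords}

\section{Introduction}
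\IEEEPARstart{L}{et} $\Ab$ be a real or complex $n\times m$ dictionary, $m>n$, whose columns (`atoms') have unit Euclidean norm, and suppose that a sparse vector $\sbb$ has to be estimated from $\xb=\Ab\sbb+\nb$. Without noise, $\sbb$ is determined by $\xb$ if it has fewer than $\frac12\spark(\Ab)$ non-zero entries~\cite{GribN03,DonoE03}. Extending a result of~\cite{DonoET06}, Babaie-Zadeh and Jutten~\cite{BabaJ10} proved that recovery is stable over this entire range, with a bound that improves as $\sbb$ becomes sparser.

Their estimator does not need the sparsity of $\sbb$, but it does need the noise level. This raises three questions:
\begin{enumerate}
\item {\bf Unknown noise level:} Are sparser vectors still more stable, and with which constants?
\item {\bf Known noise level:} What is the best dependence of the error on the unknown sparsity?
\item {\bf Possible constants:} How can the stability constants of a dictionary vary with the sparsity?
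\end{enumerate}

Section~\ref{sec: problem} reviews what is known and describes our contribution. The first two questions are answered in Sections~\ref{sec: main} and~\ref{sec: known}. Section~\ref{sec: general} treats partial knowledge of the noise level, and Section~\ref{sec: seq} answers the third question.

\section{Problem statement}\label{sec: problem}
Throughout, $\nt{\cdot}$ is the Euclidean norm, $\nz{\cdot}$ counts non-zero entries, and $\Sigma_k=\{\sbb:\nz{\sbb}\le k\}$. The spark of $\Ab$ is the least number of linearly dependent atoms, and $q=\spark(\Ab)-1$. As in~\cite{BabaJ10}, $\sm{j}$ is the smallest singular value among the submatrices formed by $j$ atoms. We write
\[
L_j\triangleq 1/\sm{j},\qquad 1=L_1\le L_2\le\dots\le L_q<\infty .
\]
Thus
\begin{equation}\label{eq: basic}
\nt{\vb}\le L_j\nt{\Ab\vb}\quad\mbox{for all }\vb\in\Sigma_j,
\end{equation}
with equality for some $\vb\neq0$.

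We fix a largest sparsity $K\ge1$ with $2K\le q$. The choice $K=\lfloor q/2\rfloor$ gives the whole uniqueness range. A {\em decoder} is any map $\Delta$ from measurements to coefficient vectors.

\subsection{Stability with a known noise level?}
The estimator of~\cite{DonoET06} solves
\[
(P_{0,\delta}):\quad\mbox{Minimize }\nz{\sbb}\quad\mbox{s.t.}\quad\nt{\xb-\Ab\sbb}\le\delta .
\]

\begin{theorem}[Stability of $P_{0,\delta}$; theorem 4 of~\cite{BabaJ10}]\label{th: BJ}\em
If $\sbb\in\Sigma_k$, $2k\le q$ and $\nt{\nb}\le\eps\le\delta$, then every solution $\hat\sbb$ of $P_{0,\delta}$ satisfies
\[
\nt{\hat\sbb-\sbb}\le(\delta+\eps)L_{2k}.
\]
\end{theorem}
\medskip

With $\delta=\eps$, the noise is therefore amplified by at most $2L_{2k}$. For one fixed $k$, Demanet and Nguyen~\cite{DemaN15} showed that the minimax error is within a constant factor of $\eps L_{2k}$.

\subsection{Stability with an unknown noise level?}
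Decoders that do not use $\eps$ are well known. The `ideal' decoders of~\cite{BourDPPG14,KeriG18} fit the data as well as possible within a fixed model. For the model $\Sigma_K$, their analysis gives the amplification $2L_{2K}$. Cohen, DeVore, Petrova and Wojtaszczyk~\cite{CoheDPW22} used Kirszbraun's extension theorem to obtain Lipschitz decoders, and that idea gives $L_{2K}$. Convex programs work without $\eps$ under stronger assumptions on $\Ab$~\cite{Wojt10,PeteJ20}. These results concern one sparsity level at a time.

There are also warnings from other settings. For ill-posed problems, regularization that ignores the noise level cannot converge in the worst case~\cite{Baku84}. In Gaussian regression of very high dimension, one cannot adapt to both the sparsity and the variance~\cite{Verz12}. We do not know of an earlier determination of the guarantees that are achievable on a given dictionary.

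\subsection{Which stability constants?}
If $M$ is the coherence, that is, the largest modulus of an inner product of two distinct atoms, then $(\sm{j})^2\ge1-M(j-1)$~\cite{DonoET06}. Koiran and Zouzias~\cite{KoirZ14} generalized this: the restricted isometry constant of order $j$, divided by $j-1$, is non-increasing in $j$. We do not know of a converse in the literature.

\subsection{Our Contribution}
With an unknown noise level, the optimal amplification on $\Sigma_k$ is exactly $L_{k+K}$ (Theorem~\ref{th: main}). With a known one, the achievable amplifications form an explicit polyhedron (Theorem~\ref{th: known}). Any other set of guarantees is decided by the numbers $L_j$ up to a sharp factor $\sqrt2$ (Theorem~\ref{th: general}). Finally, Theorem~\ref{th: seq} lists all possible sequences $L_j$.

Our lower bounds on the error are standard two-point arguments. What is new is that they are attained, with no loss in the constants, for all sparsities simultaneously. For this we use Kirszbraun's theorem, as~\cite{CoheDPW22} does, but after an embedding that gives each signal its own constant. As in~\cite{BabaJ10}, the results concern what is possible, and we make no claim of computational efficiency.

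\section{The main theorem}\label{sec: main}
We first need two definitions:
\begin{itemize}
\item A decoder is {\em exact} if $\Delta(\Ab\sbb)=\sbb$ for all $\sbb\in\Sigma_K$. Any decoder whose error on $\Sigma_K$ is bounded by a multiple of $\nt{\nb}$ is exact.
\item For $\sbb\in\Sigma_K$, let
\[
\kappa(\sbb)\triangleq\sup_{\sbb'\in\Sigma_K,\ \sbb'\neq\sbb}\frac{\nt{\sbb-\sbb'}}{\nt{\Ab(\sbb-\sbb')}}\le L_{2K}.
\]
\end{itemize}

\begin{theorem}[Unknown noise level]\label{th: main}\em
There is an $L_{2K}$-Lipschitz decoder $\Delta^\star$ such that
\begin{equation}\label{eq: main}
\nt{\Delta^\star(\Ab\sbb+\nb)-\sbb}\le\kappa(\sbb)\nt{\nb}
\end{equation}
for all $\sbb\in\Sigma_K$ and all $\nb$. No exact decoder satisfies (\ref{eq: main}) for all $\nb$ with a smaller constant, even at a single $\sbb$. Moreover,
\begin{equation}\label{eq: kK}
\max_{\sbb\in\Sigma_k}\kappa(\sbb)=L_{k+K},\qquad 0\le k\le K.
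\end{equation}
Consequently, a decoder with error at most $C_k\nt{\nb}$ on $\Sigma_k$, for all $1\le k\le K$ and all $\nb$, exists if and only if $C_k\ge L_{k+K}$ for all these $k$.
\end{theorem}
\medskip

{\bf Remark~1.\ } Compared with Theorem~\ref{th: BJ}, the index $2k$ is replaced by $k+K$. Even the zero signal has amplification $L_K$. On the other hand, there is no trade-off between signals: an exact decoder cannot do better than $\Delta^\star$ on some of them by doing worse on others.

\medskip

{\bf Remark~2.\ } The change of index can matter a great deal. Let $n$ be an odd prime and $\Ab=[\Ib,\Fb]$, with $\Fb$ the unitary Fourier matrix. Then $q=n$~\cite{Tao05}, and we take $K=(n-1)/2$. The periodized Gaussian
\[
g_j=\sum_{l\in\mathbb Z}e^{-\pi(j+ln)^2/n}
\]
satisfies $\Fb\gb=\gb$ (see~\cite[Theorem 11]{BandLM18}, where it is also used to show instability). Write $\gb=\gb_r+\hb$, where $\gb_r$ keeps the entries with $|j|\le r$ modulo $n$. The vector $\vb=(\gb_r,-\gb_r)$ has $\nt{\vb}\ge\sqrt2$ and $\Ab\vb=\Fb\hb-\hb$. Bounding $\nt{\hb}$ by the sum of its entries gives
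\[
\sm{4r+2}\le\sqrt2\,\nt{\hb}\le\frac{2\sqrt2\,e^{-\pi(r+1)^2/n}}{1-e^{-2\pi(r+1)/n}} .
\]
For $n=499$ and $r=62$, we get $L_{1+K}=L_{250}>10^{10}$. So every exact decoder amplifies some noise by more than $10^{10}$ on some signal made of {\em one atom}. If $\eps$ is known, Theorem~\ref{th: BJ} gives $2L_2<2.05$ for the same signals.

\medskip

The proof uses the following classical result. Complex spaces are regarded as real Hilbert spaces.

\medskip
\begin{lemma}[Kirszbraun~\cite{Kirs34}, Valentine~\cite{Vale45}]\label{lem: K}\em
Let $(\sbb_i)_{i\in I}$ and $(\pb_i)_{i\in I}$ be families in two Hilbert spaces, with $\nt{\sbb_i-\sbb_j}\le\nt{\pb_i-\pb_j}$ for all $i,j$. Then some $\zb$ satisfies $\nt{\zb-\sbb_i}\le\nt{\pb_i}$ for all $i$.
\end{lemma}
\medskip

Indeed, their theorem extends the $1$-Lipschitz map $\pb_i\mapsto\sbb_i$ to a $1$-Lipschitz map on the whole space, and $\zb$ is its value at the origin.

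We deduce a version in which every point keeps its own Lipschitz constant. Extension of scalar functions with pointwise constants is known (see~\cite{Gute20}), but we have not seen the following vector-valued statement.

\medskip
\begin{lemma}[Pointwise constants]\label{lem: pointwise}\em
Let $X$ be a subset of a Hilbert space $\mathcal H$, let $f$ map $X$ into a Hilbert space, and let $w:X\to[0,\Lambda]$ satisfy
\begin{equation}\label{eq: pointwise}
\nt{f(\xb)-f(\xb')}\le\min\{w(\xb),w(\xb')\}\nt{\xb-\xb'}
\end{equation}
on $X$. Put $w=\Lambda$ outside $X$. Then $f$ extends to $\mathcal H$ so that (\ref{eq: pointwise}) holds everywhere.
\end{lemma}
\medskip

\begin{IEEEproof}
By Zorn's lemma, it suffices to add one point $\xb$ to a domain $\{\xb_i\}\supseteq X$ on which (\ref{eq: pointwise}) holds. Let $w_i=w(\xb_i)$, and define $\pb_i\in L^2([0,\infty);\mathcal H)$ by
\[
\pb_i(t)=\begin{cases}\xb_i-\xb,& 0\le t\le w_i^2,\\ 0,& t>w_i^2.\end{cases}
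\]
Then $\nt{\pb_i}=w_i\nt{\xb_i-\xb}$. On the interval $[0,\min\{w_i,w_j\}^2]$, the function $\pb_i-\pb_j$ equals $\xb_i-\xb_j$. Hence
\[
\nt{\pb_i-\pb_j}\ge\min\{w_i,w_j\}\nt{\xb_i-\xb_j}\ge\nt{f(\xb_i)-f(\xb_j)}.
\]
Lemma~\ref{lem: K} gives $\zb$ with $\nt{\zb-f(\xb_i)}\le w_i\nt{\xb_i-\xb}$ for all $i$. Since $w_i=\min\{w_i,\Lambda\}$, we can set $f(\xb)=\zb$.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{th: main}]
By (\ref{eq: basic}), $\Ab$ is injective on $\Sigma_K$. On $X=\Ab\Sigma_K$, define $f(\Ab\sbb)=\sbb$ and $w(\Ab\sbb)=\kappa(\sbb)$. The definition of $\kappa$ gives (\ref{eq: pointwise}). Let $\Delta^\star$ be the extension given by Lemma~\ref{lem: pointwise} with $\Lambda=L_{2K}$. It is $L_{2K}$-Lipschitz, and (\ref{eq: pointwise}) for the points $\Ab\sbb$ and $\Ab\sbb+\nb$ gives (\ref{eq: main}).

If $\Delta$ is exact and $\sbb'\in\Sigma_K$, the noise $\nb=\Ab(\sbb'-\sbb)$ produces the output $\sbb'$, and so the error $\nt{\sbb'-\sbb}$. The constant of $\Delta$ at $\sbb$ is therefore at least $\kappa(\sbb)$.

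For $\sbb\in\Sigma_k$, we have $\sbb-\sbb'\in\Sigma_{k+K}$, so $\kappa(\sbb)\le L_{k+K}$. Conversely, take $\vb\in\Sigma_{k+K}\setminus\{0\}$ with equality in (\ref{eq: basic}), and split its support to write $\vb=\sbb-\sbb'$ with $\sbb\in\Sigma_k$ and $\sbb'\in\Sigma_K$. Then $\kappa(\sbb)=L_{k+K}$. This proves (\ref{eq: kK}), and the last assertion follows.
\end{IEEEproof}
\medskip

{\bf Remark~3.\ } The constants $L_{k+K}$ are also attained by any solution $\zb$ of the convex feasibility problem
\[
\nt{\zb-\sbb}\le L_{\nz{\sbb}+K}\nt{\xb-\Ab\sbb}\quad\mbox{for all }\sbb\in\Sigma_K .
\]
The theorem shows that this problem is feasible for every $\xb$. Its solutions need not be sparse. In the real case, keeping their $K$ largest entries multiplies the error by at most $(1+\sqrt5)/2$~\cite[Theorem 1]{ShenL18}.

\medskip

{\bf Remark~4.\ } The loss in Theorem~\ref{th: main} is a worst-case phenomenon when $m/n$ is bounded. Suppose that $\Ab$ is real, that $k\le\min\{K,n/4\}$, and that $\nb$ has a uniformly distributed direction. Let $\rho$ be the distance from $\xb$ to $\Ab\Sigma_K$, and let $t=10^{-3}(n/m)^2$. Clearly $\rho\le\nt{\nb}$.

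If $\rho\le t\nt{\nb}$, then $\nb$ is within $t\nt{\nb}$ of one of $\binom mK\le(2em/n)^{n/2}$ subspaces, each of codimension at least $n/4$. For each subspace this has probability at most $(4et^2)^{n/8}$~\cite[Lemma 2.2]{DasgG03}, and the total is below $0.6^n$. Hence $P_{0,\delta}$ with $\delta=\rho/t$ is an exact decoder whose error is at most $(1+1/t)L_{2k}\nt{\nb}$ with probability at least $1-0.6^n$.

\section{The case of a known noise level}\label{sec: known}
We say that a decoder {\em meets the requirement} $(k,\eps,r)$, where $1\le k\le K$ and $\eps,r\ge0$, if its error is at most $r$ whenever $\sbb\in\Sigma_k$ and $\nt{\nb}\le\eps$.

\medskip
\begin{lemma}[Two requirements]\label{lem: two}\em
If a decoder meets $(k,\eps,r)$ and $(k',\eps',r')$, then
\begin{equation}\label{eq: pair}
r+r'\ge(\eps+\eps')L_{k+k'}.
\end{equation}
\end{lemma}
\medskip

\begin{IEEEproof}
Take $\vb\in\Sigma_{k+k'}$ with equality in (\ref{eq: basic}), scaled so that $\nt{\Ab\vb}=\eps+\eps'$. Write $\vb=\sbb-\sbb'$ with $\sbb\in\Sigma_k$ and $\sbb'\in\Sigma_{k'}$. Some $\xb$ on the segment joining $\Ab\sbb$ and $\Ab\sbb'$ is at distance $\eps$ from the first point and $\eps'$ from the second. Then $\Delta(\xb)$ is within $r$ of $\sbb$ and within $r'$ of $\sbb'$, so $\nt{\vb}\le r+r'$.
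\end{IEEEproof}
\medskip

For a fixed noise level, this is the only obstruction.

\medskip
\begin{theorem}[Known noise level]\label{th: known}\em
Let $\eps>0$. A decoder meeting $(k,\eps,C_k\eps)$ for all $1\le k\le K$ exists if and only if
\begin{equation}\label{eq: poly}
C_j+C_k\ge2L_{j+k}\quad\mbox{for all }1\le j,k\le K.
\end{equation}
\end{theorem}
\medskip

{\bf Remark~1.\ } For one fixed $k$, the minimax error is exactly $\eps L_{2k}$, as the method of~\cite{CoheDPW22} also shows. By (\ref{eq: poly}), the least $\theta$ for which one decoder has error at most $\theta\eps L_{2k}$ for all $k\le K$ is
\begin{equation}\label{eq: theta}
\theta(\Ab)=\max_{1\le j,k\le K}\frac{2L_{j+k}}{L_{2j}+L_{2k}}\in[1,2).
\end{equation}
So the bound $2\eps L_{2k}$ of Theorem~\ref{th: BJ} can be improved on every dictionary. If $L_j$ is convex in $j$, then $\theta(\Ab)=1$, and not knowing the sparsity costs nothing. We will see in Section~\ref{sec: seq} that $\theta(\Ab)$ can nevertheless be arbitrarily close to~$2$.

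\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{th: known}]
Necessity is Lemma~\ref{lem: two}. Assume (\ref{eq: poly}) and fix $\xb$. Let $(k_i,\sbb_i)_{i\in I}$ be all the pairs with $1\le k_i\le K$, $\sbb_i\in\Sigma_{k_i}$ and $\nt{\Ab\sbb_i-\xb}\le\eps$. If there are none, $\Delta(\xb)$ is arbitrary. Otherwise, put $c_i=C_{k_i}$ and append one coordinate to each residual:
\[
\ub_i=\Big(\Ab\sbb_i-\xb,\ \sqrt{\eps^2-\nt{\Ab\sbb_i-\xb}^2}\Big),\qquad\pb_i=c_i\ub_i .
\]
Then $\nt{\ub_i}=\eps$, and
\[
\nt{\Ab(\sbb_i-\sbb_j)}\le\nt{\ub_i-\ub_j}\le2\eps .
\]
We now use the Hilbert space form of the Dunkl--Williams inequality~\cite{DunkW64}:
\begin{align*}
\nt{\pb_i-\pb_j}^2&=(c_i-c_j)^2\eps^2+c_ic_j\nt{\ub_i-\ub_j}^2\\
&\ge\Big(\frac{c_i+c_j}{2}\Big)^2\nt{\ub_i-\ub_j}^2\\
&\ge L_{k_i+k_j}^2\nt{\Ab(\sbb_i-\sbb_j)}^2\ \ge\ \nt{\sbb_i-\sbb_j}^2 .
\end{align*}
Lemma~\ref{lem: K} gives $\zb$ with $\nt{\zb-\sbb_i}\le c_i\eps$ for all $i$. We set $\Delta(\xb)=\zb$.
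\end{IEEEproof}

\section{A generalized stability theorem}\label{sec: general}
One may know only an upper bound on the noise level, or wish to impose an error bound that is not linear in $\eps$. Such cases are described by an arbitrary set of requirements. In view of Theorems~\ref{th: main} and~\ref{th: known}, one might expect (\ref{eq: pair}) always to be sufficient. It is not, and the loss can be found exactly.

\medskip
\begin{theorem}[Arbitrary requirements]\label{th: general}\em
Let $\mathcal R$ be a set of requirements such that (\ref{eq: pair}) holds for every two of them, distinct or not. Then one decoder meets $(k,\eps,\sqrt2\,r)$ for all $(k,\eps,r)\in\mathcal R$. The factor $\sqrt2$ cannot be replaced by a smaller constant valid for all $\Ab$, $K$ and $\mathcal R$.
\end{theorem}
\medskip

{\bf Remark.\ } Taking $\eps'=0$ in (\ref{eq: pair}) explains the term $\delta L_{2k}$ of Theorem~\ref{th: BJ}, which remains when there is no noise. Any decoder that meets $(k,\delta,2\delta L_{2k})$ has an error of at least $\delta(L_{k+K}-2L_{2k})$ on some {\em noiseless} signal in $\Sigma_K$.

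\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{th: general}]
{\em Sufficiency.} This is the expansion constant $\sqrt2$ of Hilbert space (see~\cite{Grun60}). Fix $\xb$, and index by $i$ all the pairs formed by a requirement $(k_i,\eps_i,r_i)\in\mathcal R$ and a vector $\sbb_i\in\Sigma_{k_i}$ with $\nt{\Ab\sbb_i-\xb}\le\eps_i$. Take mutually orthogonal vectors $\pb_i$ of norms $\sqrt2\,r_i$. For $i\ne j$,
\[
\nt{\sbb_i-\sbb_j}\le(\eps_i+\eps_j)L_{k_i+k_j}\le r_i+r_j\le\nt{\pb_i-\pb_j},
\]
and Lemma~\ref{lem: K} provides $\Delta(\xb)$.

{\em Sharpness.} We build a dictionary in which one signal has $N\ge2$ orthonormal approximate representations, with very different accuracies. Let
\[
k_i=3^{N+1}-3^{N-i}\quad(1\le i\le N),\qquad K=k_N .
\]
These numbers are increasing, and
\begin{equation}\label{eq: sizes}
2K<3k_1,\qquad k_i+K<2k_{i+1}\quad(i<N).
\end{equation}
Consider a real Euclidean space which is the orthogonal sum of the span of orthonormal vectors $\xb,\eb_1,\dots,\eb_{N-1}$ and of subspaces $U_i$ of dimensions $k_i-1$. For a small $t>0$, put
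\[
\wb_i=\cos(t^i)\,\xb+\sin(t^i)\,\eb_i\quad(i<N),\qquad\wb_N=\xb,
\]
and $\eps_i=\nt{\wb_i-\xb}$. Below, $t\to0$ and the implied constants depend only on $N$. Thus $\eps_i=(1+o(1))t^i$ for $i<N$, and $\eps_N=0$.

The $i$-th {\em block} of atoms is an orthonormal basis of $\mathbb R\wb_i\oplus U_i$ whose sum is $\sqrt{k_i}\,\wb_i$. Together, the blocks form a basis of the space. To make the dictionary overcomplete, add the $4K+1$ vertices of a regular simplex in $4K$ new orthogonal dimensions. Then $q=4K$. Any $2K$ of the added atoms have smallest singular value at least $1/\sqrt2$, so they do not affect the estimates below.

Let $\sbb_i$ be the positive unit vector that is constant on block $i$ and zero elsewhere. Then $\Ab\sbb_i=\wb_i$.

Let $\vb\in\Sigma_{2K}$ be a unit vector supported on the blocks, and put $\eta=\nt{\Ab\vb}$. Write $\vb=\sum_i(c_i\sbb_i+\vb_i)$, with $\vb_i$ supported on block $i$ and orthogonal to $\sbb_i$. Since $\Ab\vb_i\in U_i$,
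\[
\eta^2=\Big\|\sum_ic_i\wb_i\Big\|^2+\sum_i\nt{\vb_i}^2 .
\]
Call a block {\em full} if it lies in the support of $\vb$. By (\ref{eq: sizes}), at most two blocks are full. If block $i$ is not full, a vanishing coordinate of $\vb$ gives $|c_i|\le\sqrt{k_i}\nt{\vb_i}=O(\eta)$.

If at most one block is full, the component of $\Ab\vb$ along $\xb$ shows that every $c_i$ is $O(\eta)$. As $\nt{\vb}=1$, it follows that $\eta$ is bounded below independently of $t$.

If blocks $a<b$ are full, the same component gives $c_a+c_b=O(\eta+t)$, while $c_a^2+c_b^2=1-O(\eta^2)$. The component along $\eb_a$ gives $\eta\ge|c_a|\sin(t^a)$. So either $\eta\ge t$, or $|c_a|=1/\sqrt2+O(t)$. In both cases,
\begin{equation}\label{eq: eta}
\eta\ge(1-o(1))\,\eps_a/\sqrt2 .
\end{equation}

Suppose now that $\nz{\vb}\le k_i+k_j$ with $i\le j$, and that blocks $a<b$ are full. Then $2k_a<k_i+k_j$. If $i<j$, (\ref{eq: sizes}) gives $a\le i$. If $i=j$, we get $a<i$. Hence, by (\ref{eq: eta}),
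\begin{align*}
(\eps_i+\eps_j)L_{k_i+k_j}&\le\sqrt2+o(1)\qquad(i<j),\\
2\eps_iL_{2k_i}&=o(1).
\end{align*}
The requirements $(k_i,\eps_i,r)$ therefore satisfy (\ref{eq: pair}) for some $r=1/\sqrt2+o(1)$.

A decoder meeting all the requirements $(k_i,\eps_i,\theta r)$ must map $\xb$ to a point within $\theta r$ of each $\sbb_i$. The $\sbb_i$ are orthonormal, so their mean squared distance from any point is at least $1-1/N$. Thus
\[
\theta\ge\sqrt{2(1-1/N)}-o(1).
\]
Letting $t\to0$ and then $N\to\infty$ completes the proof.
\end{IEEEproof}

\section{The possible stability constants}\label{sec: seq}
The previous theorems are expressed through the sequence $\sm{j}$, which is non-increasing~\cite{BabaJ10}. We now show that it obeys exactly one more constraint. This constraint is the one-sided form of the inequality of~\cite{KoirZ14}. The converse and the bounds on the dimension are the new parts.

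\medskip
\begin{theorem}[All sequences $\sm{j}$]\label{th: seq}\em
Let $q\ge2$ and $1=\tau_1\ge\dots\ge\tau_q>\tau_{q+1}=0$. A dictionary with spark $q+1$ and $\sm{j}=\tau_j$ for all $j\le q$ exists if and only if the numbers
\[
\mu_j\triangleq\frac{1-\tau_j^2}{j-1},\qquad 2\le j\le q+1,
\]
are non-increasing. It can then be chosen real, with $n=q(q+3)/2-1$. For every $q\ge6$, some such sequences require $n\ge q^2/8$.
\end{theorem}
\medskip

{\bf Remark~1.\ } Since $\mu_2=M$ and $\mu_{q+1}=1/q$, the coherence bound has a counterpart in terms of the spark:
\[
1-M(j-1)\le(\sm{j})^2\le1-(j-1)/q .
\]

{\bf Remark~2.\ } Let $K\ge3$, $q=2K$ and $0<t\le1/\sqrt q$. The theorem allows the choice
\[
1-\tau_j^2=(1-t^2)\min\Big\{1,\frac{j-1}{K-1}\Big\},\qquad j\le q .
\]
Then $L_K=\dots=L_{2K}=1/t$, whereas $L_{2k}\le\sqrt2$ for $k\le(K+1)/4$. By Theorem~\ref{th: main}, with an unknown noise level, {\em sparser vectors are not more stable at all} on this dictionary: the optimal amplification is $1/t$ on every $\Sigma_k$.

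Moreover, taking $j=1$ and $k=K$ in (\ref{eq: theta}) shows that $\theta(\Ab)\to2$ as $t\to0$. Hence no decoder that ignores the sparsity can lower the factor $2$ of Theorem~\ref{th: BJ} uniformly over all dictionaries.

\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{th: seq}]
For a dictionary $\Ab$, put $\Hb=\Ib-\Ab^*\Ab$, which has a zero diagonal. Let $a_j=1-(\sm{j})^2$ for $j\le q$, and $a_{q+1}=1$. Then $a_j$ is the largest eigenvalue among the principal submatrices $\Hb_J$ with $|J|=j$.

{\em Necessity.} Let $2\le j\le q$. Choose $J$ with $|J|=j+1$ and a unit vector $\vb$ with $\Hb_J\vb=a_{j+1}\vb$. Let $\vb^{(i)}$ be $\vb$ with its $i$-th entry set to zero. Then
\begin{equation}\label{eq: delete}
a_{j+1}(1-2|v_i|^2)=(\vb^{(i)})^*\Hb_J\vb^{(i)}\le a_j(1-|v_i|^2).
\end{equation}
Summing over $i\in J$ gives $(j-1)a_{j+1}\le ja_j$, that is, $\mu_{j+1}\le\mu_j$.

{\em Sufficiency.} For each $2\le j\le q+1$, take a block of $j$ unit vectors whose pairwise inner products all equal $-\mu_j$. Their Gram matrix has eigenvalues $1+\mu_j$ and $1-(j-1)\mu_j=\tau_j^2$, so such vectors exist. They are independent for $j\le q$. For $j=q+1$ they span $q$ dimensions, and any $q$ of them are independent. Place the blocks in mutually orthogonal subspaces. The resulting dictionary has spark $q+1$ and $n=q(q+3)/2-1$.

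Consider $i\le q$ atoms, of which $l\ge2$ belong to block $j$. This block contributes the largest eigenvalue $(l-1)\mu_j$ to $\Hb_J$. Since $l\le j$ and $l\le i$,
\[
(l-1)\mu_j\le(l-1)\mu_l=1-\tau_l^2\le1-\tau_i^2 .
\]
Block $i$ attains this bound. Hence $\sm{i}=\tau_i$.

{\em Dimension.} We first claim that, in any dictionary with $\mu_{j+1}=\mu_j=\mu$, there are $j+1$ atoms whose pairwise inner products all have modulus $\mu$.

Indeed, equality then holds in (\ref{eq: delete}) for every $i\in J$, with $a_{j+1}=j\mu$ and $a_j=(j-1)\mu$. This forces $|v_i|^2=1/(j+1)$. It also makes $\vb^{(i)}$ an eigenvector of $\Hb_{J\setminus\{i\}}$ with eigenvalue $a_j$. Its $l$-th equation, for $l\ne i$, reads
\[
a_{j+1}v_l-H_{li}v_i=a_jv_l,
\]
so $|H_{li}|=\mu$, as claimed.

Now choose
\[
\mu_j=\frac1q+\xi\Big\lfloor\frac{q+1-j}{2}\Big\rfloor .
\]
For small $\xi>0$, the numbers $(j-1)\mu_j$ increase to $1$, so they define an admissible sequence, and $M=\mu_2\le\sqrt2/q$. By the claim, for each integer $0\le i\le q/3$, any dictionary with this sequence contains $q+1-2i$ atoms whose pairwise inner products have modulus $1/q+i\xi$. These moduli are distinct, so two such sets share at most one atom. Therefore
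\[
m\ge\sum_{0\le i\le q/3}(q+1-3i)\ge\frac{q^2}{6}.
\]
Finally, the argument of Welch~\cite{Welc74} gives
\[
m^2=({\rm tr}\,\Ab^*\Ab)^2\le n\|\Ab^*\Ab\|_F^2\le n(m+m^2M^2).
\]
Hence $1/n\le1/m+M^2\le8/q^2$.
\end{IEEEproof}

\section{Conclusion}
The singular values $\sm{j}$ used in~\cite{BabaJ10} do more than bound the error of one estimator. They determine exactly which linear error guarantees are achievable on the sets $\Sigma_k$, whether or not the noise level is known, and they determine all other guarantees up to a factor $\sqrt2$. The benefit of sparsity in Theorem~\ref{th: BJ} depends on knowing the noise level. Without this knowledge, a $k$-sparse signal must be separated from every $K$-sparse competitor, and $\sm{2k}$ gives way to $\sm{k+K}$.

We have not characterized the sequences $\sm{j}$ under the additional condition $\spark(\Ab)=n+1$. Theorem~\ref{th: seq} shows that this condition imposes further constraints.

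\begin{thebibliography}{99}

\bibitem{GribN03}
R.~Gribonval and M.~Nielsen, ``Sparse representations in unions of bases,'' {\em IEEE Trans. Inform. Theory}, vol.~49, no.~12, pp.~3320--3325, 2003.

\bibitem{DonoE03}
D.~L. Donoho and M.~Elad, ``Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization,'' {\em Proc. Nat. Acad. Sci.}, vol.~100, no.~5, pp.~2197--2202, 2003.

\bibitem{DonoET06}
D.~L. Donoho, M.~Elad, and V.~Temlyakov, ``Stable recovery of sparse overcomplete representations in the presence of noise,'' {\em IEEE Trans. Inform. Theory}, vol.~52, no.~1, pp.~6--18, 2006.

\bibitem{BabaJ10}
M.~Babaie-Zadeh and C.~Jutten, ``On the stable recovery of the sparsest overcomplete representations in presence of noise,'' arXiv:1006.0304, 2010.

\bibitem{DemaN15}
L.~Demanet and N.~Nguyen, ``The recoverability limit for superresolution via sparsity,'' arXiv:1502.01385, 2015.

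\bibitem{BourDPPG14}
A.~Bourrier, M.~E. Davies, T.~Peleg, P.~P\'erez, and R.~Gribonval, ``Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems,'' {\em IEEE Trans. Inform. Theory}, vol.~60, no.~12, pp.~7928--7946, 2014.

\bibitem{KeriG18}
N.~Keriven and R.~Gribonval, ``Instance optimal decoding and the restricted isometry property,'' arXiv:1802.09905, 2018.

\bibitem{CoheDPW22}
A.~Cohen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk, ``Optimal stable nonlinear approximation,'' {\em Found. Comput. Math.}, vol.~22, pp.~607--648, 2022.

\bibitem{Wojt10}
P.~Wojtaszczyk, ``Stability and instance optimality for Gaussian measurements in compressed sensing,'' {\em Found. Comput. Math.}, vol.~10, pp.~1--13, 2010.

\bibitem{PeteJ20}
H.~B. Petersen and P.~Jung, ``Robust instance-optimal recovery of sparse signals at unknown noise levels,'' arXiv:2008.08385, 2020.

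\bibitem{Baku84}
A.~B. Bakushinskii, ``Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion,'' {\em USSR Comput. Math. Math. Phys.}, vol.~24, no.~4, pp.~181--182, 1984.

\bibitem{Verz12}
N.~Verzelen, ``Minimax risks for sparse regressions: Ultra-high dimensional phenomenons,'' {\em Electron. J. Stat.}, vol.~6, pp.~38--90, 2012.

\bibitem{KoirZ14}
P.~Koiran and A.~Zouzias, ``Hidden cliques and the certification of the restricted isometry property,'' {\em IEEE Trans. Inform. Theory}, vol.~60, no.~8, pp.~4999--5006, 2014.

\bibitem{Tao05}
T.~Tao, ``An uncertainty principle for cyclic groups of prime order,'' {\em Math. Res. Lett.}, vol.~12, pp.~121--127, 2005.

\bibitem{BandLM18}
A.~S. Bandeira, M.~E. Lewis, and D.~G. Mixon, ``Discrete uncertainty principles and sparse signal processing,'' arXiv:1504.01014, 2015.

\bibitem{Kirs34}
M.~D. Kirszbraun, ``\"Uber die zusammenziehende und Lipschitzsche Transformationen,'' {\em Fund. Math.}, vol.~22, pp.~77--108, 1934.

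\bibitem{Vale45}
F.~A. Valentine, ``A Lipschitz condition preserving extension for a vector function,'' {\em Amer. J. Math.}, vol.~67, pp.~83--93, 1945.

\bibitem{Gute20}
V.~Gutev, ``Lipschitz extensions and approximations,'' {\em J. Math. Anal. Appl.}, vol.~491, 2020.

\bibitem{ShenL18}
J.~Shen and P.~Li, ``A tight bound of hard thresholding,'' {\em J. Mach. Learn. Res.}, vol.~18, 2018.

\bibitem{DasgG03}
S.~Dasgupta and A.~Gupta, ``An elementary proof of a theorem of Johnson and Lindenstrauss,'' {\em Random Structures Algorithms}, vol.~22, no.~1, pp.~60--65, 2003.

\bibitem{DunkW64}
C.~F. Dunkl and K.~S. Williams, ``A simple norm inequality,'' {\em Amer. Math. Monthly}, vol.~71, pp.~53--54, 1964.

\bibitem{Grun60}
B.~Gr\"unbaum, ``Some applications of expansion constants,'' {\em Pacific J. Math.}, vol.~10, pp.~193--201, 1960.

\bibitem{Welc74}
L.~R. Welch, ``Lower bounds on the maximum cross correlation of signals,'' {\em IEEE Trans. Inform. Theory}, vol.~20, no.~3, pp.~397--399, 1974.

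\end{thebibliography}

\end{document}
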